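# SEMIDEFINITE REPRESENTATIONS OF FOURTH-ROOT ORDER FOR SIMPLE RECOURSE AND FOR ALL POLYGONS

Claude

*Autonomous unpublished manuscript*

## Abstract

In a stochastic linear program with simple recourse, a demand with $N$ possible values normally costs about $N$ additional variables. We show that its expected penalty can be represented exactly with one positive semidefinite matrix of order $O(N^{1/4})$. This follows from our main theorem: every convex polygon with $N$ vertices, with arbitrary real coordinates, has positive semidefinite rank $O(N^{1/4})$. The bound matches the known lower bound for generic polygons. More generally, if only diagonal blocks of order at most $\beta$ are allowed, the worst-case total order is $\Theta(N^{1/4}+N^{1/2}/\beta)$. For any demand distribution on a bounded interval, order $O(r)$ gives error $O(r^{-8})$. These bounds concern the order of the matrix, not running time, and their constants are large.

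## 1. Introduction

A stochastic linear program with simple recourse has the deterministic equivalent

$$
\begin{aligned} \min_{x,w}\quad & cx+\sum_{i=1}^m\phi_i(w_i)\\ \text{s.t.}\quad & Ax=b,\quad Tx=w,\quad x\ge 0,\end{aligned}\qquad\text{(EDP)}
$$

with

$$\phi_i(w_i)=q_i^+E(\xi_i-w_i)_++q_i^-E(w_i-\xi_i)_+,\qquad q_i=q_i^++q_i^-\ge0 .$$

Here $w_i$ is the output of product $i$, $\xi_i$ is its random demand, and $\phi_i$ is the expected penalty for shortage and surplus [10] [12].

If $\xi_i$ takes $N$ values, the usual linear formulation spends about $N$ variables on $\phi_i$. A coarser discretization saves variables but introduces errors. Qi [10] designed an alternating method to escape this choice. We ask how large an exact formulation really has to be.

The epigraph of $\phi_i$ is a convex polygon with at most $N$ vertices plus a cone. So the question is how economically a polygon can be written as the projection of a set defined by a linear matrix inequality. The least order of that inequality is the *positive semidefinite rank* of the polygon [4] [6].

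Regular $N$-gons need only order $O(\log N)$ [1] [5]. Gouveia, Robinson and Thomas [7] proved that generic $N$-gons need order at least $(2N)^{1/4}$, and that $4\lceil N/6\rceil$ always suffices. A similar lower bound holds for some integral polygons [3]. The best published upper bound known to us for all polygons is Shitov's $O(N^{2/3})$ [11], which uses only linear inequalities. The bound $O(N^{1/2})$ is known for polygons inscribed in a circle [8], and for representations by a difference of two linear programs [2].

We prove that order $O(N^{1/4})$ suffices for every polygon. We also determine the worst-case order, up to an absolute constant, for every restriction on the block size.

Two ideas are borrowed. The reduction to a well-structured subset of the vertices is due to Shitov [11]. Comparing a vertex with the equally labelled vertex of another cluster is due to Kwan, Sauermann and Zhao [8].

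Section 2 defines representations and shows how semidefinite matrices store tables. Section 3 finds well-separated arcs in an arbitrary polygon. Section 4 combines these two ingredients, and Section 5 proves the main theorem and applies it to (EDP). The notation of (EDP) is not used in Sections 2–4. Constants in $\lesssim$, $\gtrsim$ and $O(\cdot)$ are absolute.

## 2. Representations

Fix an integer $\beta\ge1$.

**Definition 2.1** A *representation of order $r$* of $S\subset\mathbb R^2$ is a description

$$S=\{z\mid \Lambda(z,Z)=\lambda\ \text{ for some } Z\succeq0\},$$

where $\Lambda$ is linear and $Z$ is a real symmetric matrix of order $r$, with a fixed pattern of diagonal blocks of order at most $\beta$.

For a nonnegative matrix $M$, let $\operatorname{rk}M$ be the least $r$ such that $M(x,y)=\operatorname{tr}(U_xV_y)$, with all $U_x,V_y\succeq0$ of order $r$ and of one such pattern. ∎

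We use the following evident rules. The function $\operatorname{rk}$ is subadditive and invariant under transposition. It does not increase when rows or columns are repeated, or multiplied by nonnegative numbers. A nonnegative matrix with $J$ distinct rows has $\operatorname{rk}\le J$.

The next theorem is standard [6] [13].

**Theorem 2.2** (a) If $S'$ and $S''$ have representations of orders $r'$ and $r''$, then $S'\cap S''$ has one of order $r'+r''$. If they are nonempty and compact, $\operatorname{conv}(S'\cup S'')$ has one of order $r'+r''+2$.

(b) Let finitely many affine functions $y$ be nonnegative at finitely many points $P_x$. Then some set with a representation of order $\operatorname{rk}(y(P_x))$ contains all $P_x$ and satisfies all inequalities $y\ge0$.

**Proof** (a) For the intersection, impose both systems. For the hull, put $z=z'+z''$ and multiply the right-hand sides by two nonnegative variables with sum one. If a multiplier is zero, the corresponding $z'$ or $z''$ is a recession direction of a bounded set, so it is zero.

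(b) Use the equations $y(z)=\operatorname{tr}(ZV_y)$. ∎

**Theorem 2.3** Let $E$ have entries in $[-1,1]$, and at most $J$ rows or at most $J$ columns. If $H\ge2\sqrt J$, the matrix with entries $H+E(\sigma,\tau)$ has $\operatorname{rk}\lesssim\sqrt J+J/\beta$.

**Proof** We may suppose that there are $J$ rows and that $\beta\ge2$. Put $s=\min(\lceil\sqrt J\rceil,\lfloor\beta/2\rfloor)$. Divide the rows into $\lceil J/s^2\rceil$ groups, and label the rows of each group by pairs $(i,j)\in\{1,\dots,s\}^2$. Within a group, column $\tau$ becomes an $s\times s$ matrix $E_\tau$, padded with zeros, of norm at most $s\le H$. Take

$$U_{ij}=\frac12\binom{e_i}{e_j}\binom{e_i}{e_j}^{\!\top},\qquad V_\tau=\begin{pmatrix}HI&E_\tau\\E_\tau^\top&HI\end{pmatrix}\succeq0 .$$

Then $\operatorname{tr}(U_{ij}V_\tau)=H+E_\tau(i,j)$. The total order is $2s\lceil J/s^2\rceil$. ∎

Now let $d\ge256$ be a power of two, and let $[d]$ be a set of $d$ digits. Rows will be words $x\in[d]^{16}$. Each column $y$ carries a word $b=b(y)\in[d]^{15}$. Write $x_{<k}$ and $x_{\le k}$ for prefixes. Put $\chi_j=1$ if $x_j\ne b_j$, and $\chi_j=0$ otherwise.

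For $1\le k\le16$, a *table of level $k$* is a function $\Theta(a;x_k,b_k)\in[0,1]$ of a word $a\in[d]^{k-1}$ and two digits. The argument $b_k$ is absent when $k=16$.

**Theorem 2.4** For every table of level $k$ and all numbers $\theta(y)\in[-1,1]$, the matrix

$$\theta(y)\big[\Theta(x_{<k};x_k,b_k)-\Theta(b_{<k};x_k,b_k)\big]+\sum_{j<k}d^{\,k-1-j}\chi_j$$

is nonnegative and has $\operatorname{rk}\lesssim d^4+d^8/\beta$.

**Proof** Change $x_{<k}$ into $b_{<k}$ one digit at a time, from the left. The bracket becomes $\sum_{j<k}\Delta_j$, where $|\Delta_j|\le\chi_j$ and $\Delta_j$ depends on $x$ only through $x_j,\dots,x_k$. If $j\ge k-3$, then $\theta\Delta_j+d^{k-1-j}\chi_j$ is nonnegative and has at most $d^4$ distinct rows.

If $j\le k-4$, write the digits in binary and change digit $j$ one bit at a time. The increment $\delta$ at a given bit is zero unless $x$ and $b$ differ there. If they differ, it equals $\pm E(\sigma,\tau)$ with $|E|\le1$, the sign being determined by that bit of $x$. Here $\sigma$ consists of the later bits of $x_{\le k}$, and $\tau$ of the earlier bits of $b$, together with $b_k$ if $k<16$. If $\sigma$ has $s$ bits, then $E$ has at most

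$$J_s=\min(2^s,\ d^{16}2^{-s})$$

rows or columns.

Put $H=2d^{(k-j+1)/2}\ge2\sqrt{J_s}$. We have $H+\theta E=\frac{1+\theta}2(H+E)+\frac{1-\theta}2(H-E)$. Thus $\theta\delta+H\cdot1[\text{the bits differ}]$ is a sum of four matrices obtained from $H\pm E$ by repeating and scaling rows and columns. By Theorem 2.3, it has $\operatorname{rk}\lesssim\sqrt{J_s}+J_s/\beta$. Different bits have different $s$, so these bounds sum to $O(d^4+d^8/\beta)$.

What remains at digit $j$ is $d^{k-1-j}\chi_j$ minus $H$ times the number of differing bits. This is nonnegative because $2\log_2d\le d^{1/2}$, and it has at most $d$ distinct rows. ∎

## 3. Arcs and Frames

Theorem 2.4 needs a reserve proportional to $\chi_j$. In this section we find that reserve in the geometry of the polygon.

**Definition 3.1** A *chain* is a sequence of points $(t_u,f_u)$ with increasing $t_u$, whose edges have strictly increasing slopes. Put $P_u=(1,t_u,f_u)$. A *line* of slope $s$ is a linear function on $\mathbb R^3$, with $y(1,t,f)=f-st-\text{const}$, which is nonnegative on the chain and vanishes at a vertex. At each vertex $u$ fix a line $L_u$, of slope $s_u$, which vanishes at no other vertex.

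An *arc* $I=[u,v]$, $u<v$, consists of the vertices $u,\dots,v$. Its lines are those with slope in $[s_u,s_v]$. Its triangle has as corners $P_u$, $P_v$ and the intersection $W$ of $L_u$ and $L_v$. Let $K(I)$ be the cone over this triangle. A *frame* of $I$ consists of positive multiples $g_1,g_2,g_3$ of the corners. Given a frame, put

$$\Big|\sum\lambda_ig_i\Big|_I=\sum\lambda_i\quad(\lambda\ge0),\qquad |y|_I=\max_i|y(g_i)| .\qquad∎$$

If $I'\subset I$, then $K(I')\subset K(I)$, and lines of $I'$ are lines of $I$.

Let $X_u$ be the linear map with $X_u(1,t,f)=(1,\ t-t_u,\ L_u(1,t,f))^\top$. For a linear function $y$, define the row vector $Y_u(y)$ by $y=Y_u(y)X_u$. For $u<v$ put $\ell=t_v-t_u$, $\mu=s_v-s_u$ and $D=L_u(P_v)$. Then $0<D<\ell\mu$, and

$$X_u=T(u,v)X_v,\qquad T(u,v)=\begin{pmatrix}1&0&0\\ \ell&1&0\\ D&\mu&1\end{pmatrix}.$$

The first column of $T(u,v)$ is $X_u(P_v)$, and its last row is $Y_v(L_u)$. Also $X_u\ge0$ on $K([u,v])$, and $Y_v\ge0$ on the lines of $[u,v]$.

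Fix vertices $o_0<\dots<o_R$. We call $[o_{j-1},o_j]$ *window $j$*, and write $T_j,\ell_j,\mu_j,D_j$ for its data. For interior vertices $u$ of window $i$ and $v$ of window $j$, write

$$Y(u)=Y_{o_i}(L_u)=(em,\ m,\ 1),\qquad X(v)=X_{o_{j-1}}(P_v)=(1,\ \xi,\ F)^\top .$$

By convexity,

$$\begin{aligned}&\xi,\ F/\xi\ \text{ strictly increase with } v\text{ and stay below }\ell_j,\ D_j/\ell_j;\\ &m,\ e\ \text{ strictly decrease with } u\text{ and stay below }\mu_i,\ D_i/\mu_i .\end{aligned}\tag{3.1}$$

Let $\otimes$ be the matrix product with maximum in place of sum. For $i<j$ put $M=T_{i+1}\otimes\dots\otimes T_{j-1}$, an empty product being the identity. It has unit diagonal and is entrywise at most the ordinary product. The nine numbers $Y(u)_l\,M_{lk}\,X(v)_k$ are the *terms* of $(u,v)$.

We shall cut the interiors of the windows into sets of consecutive vertices, called *pieces*.

**Theorem 3.2** One can make at most $28R$ cuts, and let each piece exclude at most four windows, so that the following holds. Let $I,I'$ be pieces in windows $i<j$, each with at least three vertices, neither of which excludes the window of the other. Then one and the same term $(l,k)$ is largest for all $u\in I$, $v\in I'$.

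**Proof** A *state* is a pair $(e,m)$, standing for the row $(em,m,1)$, with $e=0$ if $m=0$. Order the states componentwise. The operation $\otimes T_j$ sends $(e,m)$ to

$$e'=\max\{\max(e,\ell_j)\min(1,m/\mu_j),\ D_j/\mu_j\},\qquad m'=\max(m,\mu_j),$$

so it preserves the order. Hence the states

$$S_{h,j}=(0,0,1)\otimes T_{h+1}\otimes\dots\otimes T_{j-1},\qquad 0\le h<j,$$

are nonincreasing in $h$. By (3.1), $Y(u)\otimes M$ lies between $S_{i,j}$ and $S_{i-1,j}$.

The *type* of a state at an interior vertex $v$ of window $j$ is the last position at which $(em,\ m\xi,\ F)$ attains its maximum. It is nondecreasing in $v$ and nonincreasing in the state. We cut window $j$ wherever the type of some $S_{h,j}$ changes.

To count these cuts, call a state *active* if $em<\max(m\ell_j,D_j)$. Inactive states have type 1 throughout the window, and the active $S_{h,j}$ form a final segment in $h$. Give each neighboring pair $S_{h,j},S_{h+1,j}$ the weight

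$$2\cdot1[\text{their } m\text{ differ}]+1[\text{their } e\text{ differ}].$$

Call the pair *charged* if both states are active and their types differ somewhere in the window. Now apply $\otimes T_j$.

1. Suppose both states have $m\ge\mu_j$. Then $(e,m)$ becomes $(\max(e,\ell_j),m)$, so the weight does not grow. Here $m\xi>F$, so the type depends only on $e$. A charged pair has two different values $e<\ell_j$, and its weight drops.
2. Suppose both have $m<\mu_j$. Then their $m$ become equal. If these were different, the weight drops. If they were equal, the weight does not grow, and a charged pair merges into one state, so that its weight drops.
3. There is at most one other pair, and one new pair is created.

The total increase of weight is at most $6R$. So there are at most $6R$ charged pairs in all windows together. The active states therefore have at most $7R$ distinct type functions in total. Each changes at most twice, so we made at most $14R$ cuts.

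On a piece $I'$ of window $j$, the type of $S_{h,j}$ is constant in $v$ and monotone in $h$. Let $I'$ exclude the at most two windows $i$ for which $S_{i-1,j}$ and $S_{i,j}$ have different types. For any other $i<j$ there is a fixed $k$ such that, for all interior $u$ in window $i$ and all $v\in I'$, some largest term has second index $k$.

Reflection of matrices in the antidiagonal reverses products and exchanges $\ell$ with $\mu$. It also exchanges last rows with first columns, and the two lines of (3.1). So $14R$ more cuts and two more exclusions per piece give, in the same way, a fixed first index $l$ of some largest term.

Finally fix $u\in I$ and put $c=(Y(u)\otimes M)_k>0$. For every $v\in I'$ the largest term equals $cX(v)_k$, and also equals $Y(u)_lM_{lk'}X(v)_{k'}$ for some $k'$. By (3.1), each $k'\ne k$ can serve for at most one $v$. There are at least three $v$, so $c=Y(u)_lM_{lk}$. ∎

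We next introduce coordinates within one window. Let its corners be $P,P',W$, and put $\Delta=|\det(P,P',W)|$. Write

$$z=z_1P+z_2P'+z_3W,\qquad (y_1,y_2,y_3)=(y(P),\ y(P'),\ -y(W)).$$

For an interior vertex $u$, all these coordinates of $P_u$ and $L_u$ are positive. For a piece $I$ of the window define

$$\nu_I(z)=\min_s\ z_s\Big(\Delta\prod_{t=1}^3\max_{u\in I}\frac{(P_u)_t}{(P_u)_s}\Big)^{1/3},\qquad \nu^*_I(y)=\min_s\ y_s\Big(\frac1\Delta\prod_{t=1}^3\max_{u\in I}\frac{(L_u)_t}{(L_u)_s}\Big)^{1/3}.$$

Neither function increases when $I$ is made smaller.

**Theorem 3.3** Every piece $I$ can be cut into at most 21 parts so that

$$|y(z)|\lesssim\nu_I^*(y)\,\nu_I(z)$$

whenever $I'$ is a part with at least two vertices, $y$ is a line of $I'$, and $z\in K(I')$.

**Proof** By homogeneity, take $z=(p,q,1)$ and $y=(p^*,q^*,1)$. Then $y(z)=p^*p+q^*q-1$. Subscripts will denote values at $P_u$ and $L_u$. Along the window, $p$ and $q^*$ decrease, while $q$ and $p^*$ increase. At each vertex, $p_u^*p_u+q_u^*q_u=1$. If $I$ runs from $u$ to $v$, then $\nu_I^*\nu_I=\mathcal N^*\mathcal N$, where

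$$\begin{aligned}\mathcal N&=\min\{p\,(q_v/p_v^2)^{1/3},\ \ q\,(p_u/q_u^2)^{1/3},\ \ (p_uq_v)^{1/3}\},\\ \mathcal N^*&=\min\{q^*(p_v^*/q_v^{*2})^{1/3},\ \ p^*(q_u^*/p_u^{*2})^{1/3},\ \ (p_v^*q_u^*)^{1/3}\}.\end{aligned}$$

We may multiply all $p$ by a constant and divide all $p^*$ by it, and likewise for $q$.

For a part $[u',v']$, each of $p,q,p^*,q^*$ lies between its values at $u'$ and $v'$. This includes the third corner of its triangle, since both end lines have negative slope in the $(p,q)$ plane. Put

$$\varepsilon_p=p_{u'}p^*_{v'},\qquad \varepsilon_q=q_{v'}q^*_{u'} .$$

These bound $p^*p$ and $q^*q$ from above. From $L_{v'}(P_{u'})\ge0$ we get $q^*q\ge q_{v'}^*q_{u'}\ge1-\varepsilon_p$. Also $\varepsilon_q\,q_{v'}^*q_{u'}\le1$. Therefore

$$\varepsilon_p\le\tfrac12\ \Longrightarrow\ 1-\varepsilon_p\le q^*q\le1+2\varepsilon_p\ \text{ and }\ |y(z)|\le3\varepsilon_p .\tag{3.2}$$

The same holds with $p$ and $q$ exchanged.

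Cut $I$ into at most five stretches, on each of which the four conditions

$$p^*p_u>\tfrac12,\qquad p\,p_v^*>\tfrac12,\qquad q\,q_u^*>\tfrac12,\qquad q^*q_v>\tfrac12$$

have constant truth values at the vertices.

*Case 1: a condition fails on the stretch.* Replace $I$ by this stretch. By symmetry we may then suppose $p_up_v^*\le\frac12$. Scale so that $q_u=1$. By (3.2), all $q$ and $q^*$ lie in $[\frac12,2]$. Cut into at most three parts, on which $p$ and $p^*$ vary by factors at most $(p_u/p_v)^{1/2}$ and $(p_v^*/p_u^*)^{1/2}$ respectively. On such a part,

$$\mathcal N\gtrsim\min\{p\,p_v^{-2/3},\ p_u^{1/3}\}\ge p_{u'}\,p_u^{-2/3},$$

and similarly $\mathcal N^*\gtrsim p_{v'}^*(p_v^*)^{-2/3}$. Thus $\mathcal N^*\mathcal N\gtrsim\varepsilon_p\gtrsim|y(z)|$.

*Case 2: all four conditions hold.* There is at most one such stretch. Scale so that $p_u=q_u^*=1$, and put $A=p_v^*$, $B=q_v$. On the stretch,

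$$\tfrac1{2A}<p\le1,\qquad\tfrac12<p^*\le A,\qquad\tfrac12<q\le B,\qquad\tfrac1{2B}<q^*\le1 .$$

Since $p_v\le1/A$, $q_v^*\le1/B$ and $q_u,p_u^*\le1$, we have

$$\mathcal N\ge\min\{pA^{2/3}B^{1/3},\ q,\ B^{1/3}\},\qquad \mathcal N^*\ge\min\{q^*A^{1/3}B^{2/3},\ p^*,\ A^{1/3}\}.$$

Cut into at most nine parts, on which $p,p^*$ vary by factors at most $(2A)^{1/3}$ and $q,q^*$ by factors at most $(2B)^{1/3}$. On such a part, $\varepsilon_p\le(2A)^{1/3}$ and $p^*p\ge\varepsilon_p(2A)^{-2/3}$, and likewise for $q$. Multiplying out, each of the nine possible products is $\gtrsim UV$ for some

$$U\in\{pA,\ p^*,\ A^{1/3},\ \varepsilon_p\},\qquad V\in\{q^*B,\ q,\ B^{1/3},\ \varepsilon_q\},\qquad (U,V)\ne(\varepsilon_p,\varepsilon_q).$$

We have $U\gtrsim1+p^*p$ unless $U=\varepsilon_p\le\frac12$, and $V\gtrsim1+q^*q$ unless $V=\varepsilon_q\le\frac12$. Outside these exceptions, $UV\gtrsim|y(z)|$. In either exception the other factor is $\gtrsim1$, and (3.2) gives the same conclusion. ∎

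**Theorem 3.4** There is a constant $C_0$ with the following property. For all integers $d\ge1$ and $n\ge2$, every arc with at least $C_0dn$ vertices contains disjoint arcs $I_1,\dots,I_d$, each with at least $n$ vertices, which have frames such that

$$y(z)\gtrsim|y|_{I_i}\,|z|_{I_j}\qquad(y\text{ a line of }I_i,\quad z\in K(I_j),\quad i\ne j).$$

**Proof** Take $R=34d$ windows, each with at least $201\cdot21\,n$ interior vertices.

In window $j$ we have $X_{o_{j-1}}(z)=G\,(z_1,z_2,z_3)^\top$, with $G\ge0$ and $|\det G|=\Delta$. Likewise $Y_{o_j}(y)$ is obtained from $(y_1,y_2,y_3)$ by a matrix with determinant $\pm1/\Delta$. This matrix is also nonnegative. Indeed, the cone $y_1,y_2,y_3\ge0$ is generated by the two end lines and the height above the chord, and $Y_{o_j}\ge0$ on all three.

Each entry of $X(v)$ and $Y(v)$ is thus a sum of three nonnegative summands, whose ratios are monotone in $v$. With at most 36 cuts per window, we make a fixed summand largest on each piece, for every such entry of the chain and of its mirror image $t\mapsto-t$. We also make the cuts of Theorem 3.2 for the chain and for its mirror image. Pieces inherit exclusions when they are cut further.

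There are fewer than $100R$ cuts. Hence at least half the windows contain a piece with at least $21n$ vertices, and we choose one in each. Every piece excludes at most eight windows, so the graph of exclusions has average degree at most 16. We can therefore keep $d$ pieces, none of which excludes the window of another.

Let $I,I'$ be kept pieces in windows $i<j$, with largest term $(l,k)$. Comparing this term with the three diagonal terms gives

$$M_{lk}^3\ \ge\ \prod_{t=1}^3\max_{u\in I}\frac{Y(u)_t}{Y(u)_l}\ \cdot\ \prod_{t=1}^3\max_{v\in I'}\frac{X(v)_t}{X(v)_k}\ =:\ \Pi^*\,\Pi .$$

For a line $y$ of window $i$ and $z$ in the cone of window $j$, it follows that

$$y(z)=Y_{o_i}(y)\,T_{i+1}\cdots T_{j-1}\,X_{o_{j-1}}(z)\ \ge\ (\Pi^*)^{1/3}Y_{o_i}(y)_l\ \cdot\ \Pi^{1/3}X_{o_{j-1}}(z)_k .$$

Let $s$ be such that $X(v)_k\le3G_{ks}(P_v)_s$ on $I'$. Choose a permutation $\pi$ with $\prod_tG_{t\pi(t)}\ge\Delta/6$. Since $X(v)_t\ge G_{t\pi(t)}(P_v)_{\pi(t)}$,

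$$\Pi\ge\frac{\Delta}{6\,(3G_{ks})^3}\prod_t\max_{v\in I'}\frac{(P_v)_t}{(P_v)_s}.$$

Together with $X_{o_{j-1}}(z)_k\ge G_{ks}z_s$, this gives $\Pi^{1/3}X_{o_{j-1}}(z)_k\ge\nu_{I'}(z)/6$. The same argument applies to $y$. Thus

$$y(z)\ge\nu_I^*(y)\,\nu_{I'}(z)/36 .\tag{3.3}$$

Mirroring does not change $\nu$ or $\nu^*$, so (3.3) holds for $i>j$ also.

In each kept piece $I$, take a part from Theorem 3.3 with at least $n$ vertices. Scale its three corners so that $\nu_I=1$ on them. In this frame, its lines have norm $\lesssim\nu_I^*(y)$. Now (3.3) proves the claim for frame vectors $z$, and linearity proves it on the whole cone. ∎

**Theorem 3.5** There is a constant $C_1$ with the following property. Let $d\ge1$ and $n\ge2$ be integers, and let $I$ be an arc with a frame and at least $C_1dn$ vertices. Then $I$ contains disjoint arcs $I_1,\dots,I_d$, each with at least $n$ vertices, which have frames such that, for all lines $y$ of $I_i$ and all $z\in K(I_j)$,

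$$y(z)\ge76\,|y|_{I_i}|z|_{I_j}\quad\text{if } i\ne j,\tag{3.4}$$

$$|z|_{I_j}\le|z|_I,\qquad|y|_{I_i}\le|y|_I/d .\tag{3.5}$$

**Proof** For any arc $J$ with a frame, identify $\{z\in K(J)\mid |z|_J=1\}$ with an equilateral triangle of side one. The arc becomes a convex path of length at most 2, and its lines turn through the angle $2\pi/3$.

Suppose a subarc has length $\lambda$ and turning angle $\vartheta\le\pi/2$. Its triangle has diameter at most $\lambda$ and height at most $\lambda\vartheta$. Each of its lines meets this triangle, and makes an angle at most $\vartheta$ with the base. Hence, for its lines $y$ and for $z$ in its cone,

$$|y(z)|\lesssim\lambda\vartheta\,|y|_J\,|z|_J .\tag{3.6}$$

Apply Theorem 3.4 with $d'$ and $n'$ large constant multiples of $d$ and $n$. Divide each resulting arc $J$ into a bounded number of sets of consecutive vertices, with $\vartheta\le\pi/2$ and with $\lambda$ below a small constant. Keep the largest set, and scale its corners to have $|g|_J=1$. Norms of points are unchanged, while (3.6) reduces norms of lines by any desired constant factor. We obtain $I_1,\dots,I_{d'}$, numbered from left to right, which satisfy (3.4).

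Let $\rho_j$ be the maximum of $|z|_{I_j}/|z|_I$ on $K(I_j)\setminus\{0\}$. Let $\tau_i$ be the maximum of $|y|_{I_i}/|y|_I$ on the lines of $I_i$. Since $y(z)\le|y|_I|z|_I$, (3.4) gives $\tau_i\rho_j\le1$ for $i\ne j$.

For at least $d'/2$ values of $i$, the subarc spanning $I_i$ and $I_{i+1}$ has $\lambda,\vartheta\lesssim1/d'$ in the triangle of $I$. For these $i$, (3.4) and (3.6) give $\tau_i\rho_{i+1}\le d^{-2}$, provided $d'/d$ is large enough.

Scaling all the new frames by one factor preserves (3.4) and the products $\tau_i\rho_j$. Scale so that $\max_j\rho_j=1$, and discard an arc attaining the maximum. The other arcs have $\rho,\tau\le1$. At least $d'/4-1\ge d$ of them have $\tau\le1/d$, or at least that many have $\rho\le1/d$. In the first case we are done. In the second case, divide their frames by $d$. ∎

## 4. The Selection Algorithm

**Algorithm 4.1** Let $d\ge256$ be a power of two, and take a chain with at least $C_1^{15}d^{16}$ vertices. Let $I(\emptyset)$ be the whole chain, with any frame.

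1. For $k=1,\dots,15$ and each word $a\in[d]^{k-1}$, apply Theorem 3.5 to $I(a)$ with $n=(C_1d)^{15-k}d$. Name the resulting arcs $I(a,j)$, $j\in[d]$.
2. For each $a\in[d]^{15}$, select $d$ consecutive vertices of $I(a)$. Name them $P_{(a,j)}$, $j\in[d]$. Call the lines through the $d-1$ edges between them *inner edges*, and put $b(y)=a$ for each such line $y$. ∎

**Theorem 4.2** The matrix $y(P_x)$, where $x\in[d]^{16}$ and $y$ runs over the inner edges, has $\operatorname{rk}\lesssim d^4+d^8/\beta$.

**Proof** Let $g_i(a)$ be the frame of $I(a)$. For $0\le k\le15$, let $\xi_k(x)\ge0$ be the coordinate vector of $P_x$ in the frame of $I(x_{\le k})$. Let $\eta_k(y)$ be the vector of values of $y$ on the frame of $I(b_{\le k})$. Put

$$w_k(x)=\|\xi_k(x)\|_1,\qquad\kappa_k(y)=\|\eta_k(y)\|_\infty,\qquad F_k=\eta_k\cdot\xi_k .$$

By (3.5), $w_k\le w_{k-1}$ and $\kappa_k\le\kappa_{k-1}/d$. Since $F_0=y(P_x)$,

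$$y(P_x)=\sum_{k=1}^{15}\big(F_{k-1}-F_k-75\chi_k\kappa_kw_k\big)+F_{15}+75\sum_{j=1}^{15}\chi_j\kappa_jw_j .\tag{4.1}$$

Fix $1\le k\le15$. For $a\in[d]^k$ put $\rho_i(a)=1/|g_i(a)|_{I(a_{<k})}$, which lies in $(0,1]$ by (3.5). Let $G_i(a)$ be the coordinate vector of $\rho_i(a)g_i(a)$ in the frame of $I(a_{<k})$. It is nonnegative and has sum one. With $\sigma_i(x)=\xi_{k,i}(x)/\rho_i(x_{\le k})$, we have

$$\xi_{k-1}=\sum_i\sigma_iG_i(x_{\le k}),\qquad w_{k-1}=\sum_i\sigma_i,\qquad w_k=\sum_i\sigma_i\rho_i(x_{\le k}).$$

So the $k$th summand in (4.1) is $\sum_i\sigma_i\Phi_i(x_{\le k})$, where

$$\Phi_i(a)=\eta_{k-1}\cdot G_i(a)-(\eta_{k,i}+75\chi_k\kappa_k)\,\rho_i(a).$$

Compare $x_{\le k}$ with the word $a'=(b_{<k},x_k)$. The arcs $I(a')$ and $I(b_{\le k})$ have the same parent, so

$$\Phi_i(a')=\rho_i(a')\big[\,y(g_i(a'))-y(g_i(b_{\le k}))-75\chi_k\kappa_k\,\big].$$

This is zero if $x_k=b_k$, and nonnegative by (3.4) otherwise. It depends on $x$ only through $x_k$. Thus $\sum_i\sigma_i\Phi_i(a')$ has $\operatorname{rk}\le3d$.

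The difference $\Phi_i(x_{\le k})-\Phi_i(a')$ is a sum of five expressions

$$\kappa_{k-1}(y)\,\theta(y)\big[\Theta(x_{<k};x_k,b_k)-\Theta(b_{<k};x_k,b_k)\big].\tag{4.2}$$

The tables are the three entries of $G_i$, then $\rho_i$, and then $\chi_k\rho_i$. In each case $|\theta|\le1$, because $75\kappa_k\le\kappa_{k-1}$.

We treat $F_{15}$ as level $k=16$. Put $G(x)=\xi_{15}(x)/w_{15}(x)$, so that $F_{15}=w_{15}(x)\,\eta_{15}\cdot G(x)$. The number $\eta_{15}\cdot G(b,x_{16})$ is a positive multiple of $y(P_{(b,x_{16})})\ge0$, and depends on $x$ only through $x_{16}$. It contributes $\operatorname{rk}\le d$. The rest of $F_{15}$ is $w_{15}(x)$ times a sum of three expressions (4.2), which we pad to five with zero tables.

By Theorem 2.4, the weighted expressions (4.2) of level $k$ together have $\operatorname{rk}\lesssim d^4+d^8/\beta$ once we add

$$5\,w_{k-1}\kappa_{k-1}\sum_{j<k}d^{\,k-1-j}\chi_j .$$

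We take these additions from the last sum in (4.1). Each $j$ is used by at most 15 values of $k$, and we allot $5\chi_j\kappa_jw_j$ to each. What is left of this allotment is

$$5\chi_j\big[(w_j-w_{k-1})\kappa_j+w_{k-1}(\kappa_j-d^{\,k-1-j}\kappa_{k-1})\big].$$

All factors here are nonnegative, and $\operatorname{rk}\chi_j\le d$. So this matrix has $\operatorname{rk}\le2d$, and each unused allotment has $\operatorname{rk}\le d$. We have written (4.1) as a sum of a bounded number of matrices, each with $\operatorname{rk}\lesssim d^4+d^8/\beta$. ∎

## 5. The Representation Theorem

Put $h(N)=N^{1/4}+N^{1/2}/\beta$.

**Theorem 5.1 (Representation Theorem)** There is an absolute constant $C$ such that, for every $\beta\ge1$, every convex polygon with $N$ vertices has a representation of order at most $C\,h(N)$ with blocks of order at most $\beta$. In particular, its positive semidefinite rank is $O(N^{1/4})$.

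**Proof** Let $r(N)$ be the largest order needed for the convex hull of at most $N$ points in the plane. Convex combinations give $r(N)\le N$, so we may suppose that $N$ exceeds a large constant.

After a rotation and possibly a reflection, at least $N/2$ vertices form a chain. Let $d$ be the largest power of two with $C_1^{15}d^{16}\le N/2$, and run Algorithm 4.1. It selects $d^{16}\ge cN$ vertices, where $c>0$ is absolute. Let $S$ be their convex hull.

By Theorems 4.2 and 2.2(b), some set $Q\supset S$ satisfies the inequalities of all inner edges and has a representation of order $O(h(N))$. The polygon $S$ has only $d^{15}$ other edges. Together with a bounding box, they define a polygon $S'$ with at most $d^{15}+4$ vertices, and $S=Q\cap S'$.

The given polygon is the convex hull of $S$ and the unselected vertices. Theorem 2.2(a) therefore bounds its order by

$$C'h(N)+r(d^{15}+4)+r(\lfloor(1-c)N\rfloor),$$

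with $C'$ absolute. We have $d^{15}+4=o(N)$, and $h(\lambda N)\le\lambda^{1/4}h(N)$ for $\lambda\le1$. By induction, the bound is at most

$$\big[C'+C\big((1-c)^{1/4}+o(1)\big)\big]h(N),$$

uniformly in $\beta$. This is at most $C\,h(N)$ when $N$ and $C$ exceed suitable absolute constants. For the last assertion take $\beta=N$. ∎

The bound cannot be improved. The proof is the parameter count of [5] [7], adapted to blocks.

**Theorem 5.2** Almost every convex $N$-gon needs order $\gtrsim h(N)$. If $q_i>0$, so does the epigraph of $\phi_i$, for almost every choice of $N$ demand values and their probabilities.

**Proof** Fix a block pattern of order $r$. The matrix $Z$ has $e\le r\min(r,\beta)$ free entries, so a representation is specified by at most $(e+3)^2$ real coefficients.

The represented set determines the vertices, or the demand values and probabilities. By the Tarski–Seidenberg theorem these data are a semialgebraic function of the coefficients, and such a function cannot increase dimension. The data range over a set of dimension at least $2N-1$, and there are only countably many patterns. So outside a null set,

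$$r\min(r,\beta)\ge\sqrt{2N-1}-3 .$$

Since also $r\ge1$, the claim follows. ∎

**Corollary 5.3** (a) If each $\xi_i$ takes at most $N_i$ values, then (EDP) is equivalent to a semidefinite program with the same constraints on $x,w$ and, for each $i$, one additional positive semidefinite matrix of order $O(N_i^{1/4})$.

(b) Suppose $\xi_i$ has any distribution on an interval of length $\rho_i$. For every integer $r\ge1$ there is a convex function $\tilde\phi_i$ whose epigraph has a representation of order $O(r)$, with unrestricted blocks, and

$$\phi_i\le\tilde\phi_i\le\phi_i+\frac{q_i\rho_i}{4r^8}\quad\text{on }\mathbb R .$$

Replacing $\phi_i$ by $\tilde\phi_i$ changes the objective of (EDP) by at most this amount at every feasible point.

**Proof** (a) The epigraph of $\phi_i$ is the convex hull of the points $(t,\phi_i(t))$, where $t$ runs over the demand values, plus the cone generated by $(-1,q_i^+)$, $(1,q_i^-)$ and $(0,1)$. Apply Theorem 5.1 and add three scalar blocks.

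(b) Put $k=r^4$. Take as nodes $k+1$ equally spaced points spanning the interval, and quantiles of orders $1/k,\dots,(k-1)/k$. Let $\tilde\phi_i$ interpolate $\phi_i$ at these nodes, as in [9], and agree with it outside the interval. Each open interval between neighboring nodes has length at most $\rho_i/k$, and the slope of $\phi_i$ varies on it by at most $q_i/k$. So the error is at most $q_i\rho_i/(4k^2)$. There are at most $2r^4$ nodes, and the argument of (a) applies. ∎

**Remark 5.4** The matrix in Corollary 5.3(a) has $O(N_i^{1/2})$ entries. The linear equations, however, must in general still contain on the order of $N_i$ coefficients, and we claim no gain in running time. Theorem 5.2 concerns a single function $\phi_i$. It does not rule out savings from representing several of them jointly. ∎
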